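# CONVEX BREGMAN DIVERGENCES JOIN EUCLIDEAN AND KULLBACK–LEIBLER MERGING CONTINUOUSLY ON THREE OUTCOMES, BUT NOT ON FOUR OR MORE

Claude

*Autonomous unpublished manuscript*

Closed convex sets of positive probability functions on $J$ outcomes can be merged by minimising a weighted sum of divergences. We ask whether any family of jointly convex Bregman divergences leads from Euclidean to Kullback–Leibler merging so that every merged set moves continuously in the Hausdorff metric. For $J=3$ we construct such a family. For $J\ge4$ there is none: a continuous path of these operators that contains the Kullback–Leibler operator is constant. Both results hold for either order of the arguments of the divergence. For the order that pools by arithmetic means, and every $J\geq3$, we also join the Euclidean operator in this way to the operators associated with the Rényi entropies of orders $1<r<2$, and we join it to the Kullback–Leibler operator by admitting convex divergences that are not Bregman.

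*Keywords:* probabilistic merging, Bregman divergence, Kullback–Leibler divergence, social entropy operator

*Classification:* 52A41, 90C31, 94A17

## 1. INTRODUCTION

When experts give conflicting partial information about a probability function, the merged opinion depends on how their disagreement is measured. It is tempting to regard the two standard choices, Euclidean and information-theoretic, as the ends of a continuous scale. In this paper we determine when Bregman divergences can provide such a scale.

Fix $J\ge3$ and let $\mathbb D^J$ be the open simplex of positive probability functions on $J$ outcomes. A *profile* consists of nonempty compact convex sets $W_1,\dots,W_n\subseteq\mathbb D^J$ and positive weights $\lambda_1,\dots,\lambda_n$ with sum one. A *convex divergence* is a differentiable, jointly convex function $D(\cdot\|\cdot)\ge0$ on $\mathbb D^J\times\mathbb D^J$ that vanishes exactly on the diagonal. Consider minimising

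$$\sum_{i=1}^n\lambda_iD(w^{(i)}\|v)\qquad\text{or}\qquad\sum_{i=1}^n\lambda_iD(v\|w^{(i)})\tag{1}$$

over $w^{(i)}\in W_i$ and $v\in\mathbb D^J$. We call a minimiser $(w^{(1)},\dots,w^{(n)},v)$ a *solution*. The merging operator $\Theta^D$ assigns to a profile the set of all $v$ that occur in solutions of the first problem. The operator $\Delta^D$ does the same for the second.

A differentiable, strictly convex function $f$ is a *generator* if its Bregman divergence

$$B_f(w\|v)=f(w)-f(v)-\nabla f(v)\cdot(w-v)$$

is jointly convex. We do not assume that $f$ is symmetric or that it is a sum of functions of single coordinates. The generator $H(x)=\sum_jx_j\log x_j$ gives the Kullback–Leibler divergence KL. The operators $\Theta^{\rm KL}$ and $\Delta^{\rm KL}$ are the *linear entropy operator* and the *social entropy operator* [3, 9]; for general Bregman merging see [1]. The generators $\sum_jx_j^r$, $1<r\le2$, give divergences $D_r$ related to the Rényi entropy, and $D_2$ is the squared Euclidean distance E.

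Following a suggestion of Wilmers, Adamčík [2] studied the operators $\Theta^{D_r}$ as a possible spectrum between $\Theta^{\rm E}$ and $\Theta^{\rm KL}$. He proved that the cluster points of the merged sets as $r\searrow1$ belong to the Kullback–Leibler merged set. He left open whether they fill it, and whether there is a similar spectrum for the social entropy operator.

We ask whether a spectrum exists at all, whichever divergences are used. The word is not formally defined in [2], and we read it as follows. Let $\Gamma$ stand for $\Theta$ or $\Delta$. A family of operators $\Gamma^D$, indexed by a compact interval, is a *spectrum* if for every profile the merged set is nonempty, compact, and continuous in the index with respect to the Hausdorff metric. It is a *Bregman spectrum* if each divergence is $B_f$ for some generator $f$. The generators themselves need not vary continuously.

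**Theorem 1.1.** Let $J\ge4$ and $\Gamma\in\{\Theta,\Delta\}$. If a Bregman spectrum contains $\Gamma^{\rm KL}$, then all its divergences are positive multiples of KL. In particular, no Bregman spectrum joins $\Gamma^{\rm E}$ to $\Gamma^{\rm KL}$.

The proof uses only profiles with two sets. The next theorem shows that the obstruction depends on the number of outcomes, on the endpoint, and on the Bregman form.

**Theorem 1.2.**

1. If $J=3$ and $\Gamma\in\{\Theta,\Delta\}$, a Bregman spectrum joins $\Gamma^{\rm E}$ to $\Gamma^{\rm KL}$.
2. For all $J\ge3$ and $1<r<2$, a Bregman spectrum joins $\Theta^{\rm E}$ to $\Theta^{D_r}$.
3. For all $J\ge3$, a spectrum given by convex divergences joins $\Theta^{\rm E}$ to $\Theta^{\rm KL}$.

Thus, for $J\geq4$, all the operators $\Theta^{D_r}$ lie in one path component of the convex Bregman operators, while $\Theta^{\rm KL}$ is a path component by itself.

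There are characterisations of KL among Bregman divergences by sufficiency or data processing, for example [6]. Here we assume only continuity of the merged sets. We use the observation of Bauschke and Borwein [5] that joint convexity makes the inverse Hessian concave, and the constancy of gradients on the solution set of a convex program [7]. The conditions that we obtain on the inverse Hessian resemble those that define the diagonal exponential families of Bar-Lev et al. [4], although we do not need their classification.

Section 2 gives two examples and Section 3 collects the lemmas. The theorems are proved in Sections 4 and 5.

## 2. EXAMPLES

Our main tool will be profiles whose sets are disjoint and whose merged set is nevertheless large.

**Example 2.1.** Let $K$ be a nonempty proper subset of $\{1,\dots,J\}$. Let $P$ and $P'$ be full-dimensional polytopes of positive probability functions on $K$ and on its complement, extended by zeros. If $|K|=1$, then $P$ is a point. Put

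$$C_s=sP+(1-s)P',$$

and consider the sets $C_\alpha$ and $C_{1-\alpha}$ with equal weights, where $0<\alpha<\frac12$. The two experts disagree about the probability of $K$, but have the same information conditional on $K$ and on its complement. By the chain rule for KL, the solutions are the triples with common conditional distributions and $\sum_{j\in K}v_j=\frac12$. Hence both $\Theta^{\rm KL}$ and $\Delta^{\rm KL}$ return $C_{1/2}$, which has dimension $J-2$.

The second example shows that Theorem 1.1 cannot be proved by looking only at the ends of a family.

**Example 2.2.** For $0<t\le1$ let $f_t(x)=\sum_j\varphi_t(x_j)$, where $1/\varphi_t''(s)=\min(s,t)$. These are generators, as noted after (2) below. Fix a profile. In the first problem of (1), $v$ is the weighted mean of the $w^{(i)}$, so only the convex hull of the sets matters. On this hull $B_{f_t}$ is a multiple of E for all small $t$, and equals KL for all $t$ near one. So the merged set is eventually equal to the desired one at each end. Nevertheless, Theorem 1.1 shows that for $J\ge4$ continuity fails for some profile at some intermediate $t$.

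## 3. AUXILIARY RESULTS

Let $V=\{h\in\mathbb R^J:\sum_jh_j=0\}$. Gradients and normals are linear forms on $V$, which we write as vectors modulo constant vectors. The unit vector $e_j$ denotes both a vertex of the simplex and the form $h\mapsto h_j$. Open sets and boundaries are understood relative to $\mathbb D^J$.

For a generator $f$, let $A(x)$ be its Hessian, and put

$$Q(x,h)=A(x)h\cdot h,\qquad M(x)=A(x)^{-1}.$$

We regard $M(x)$ as a symmetric $J\times J$ matrix with zero row sums. For $H$ we have

$$A_H(x)h=(h_j/x_j)_j,\qquad M_H(x)=\operatorname{diag}(x)-xx^{T}.$$

The first lemma justifies this notation; for smooth generators it is contained in [5]. It and the next lemma also hold for generators on an open interval.

**Lemma 3.1.** Every generator is twice continuously differentiable with positive definite Hessian. The function $Q$ is jointly convex, and $x\mapsto\xi\cdot M(x)\xi$ is concave for every $\xi$.

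*Proof.* The Bregman divergence of a mollification $f_\varepsilon$ is an average of translates of $B_f$, so it is jointly convex. Hence

$$Q_\varepsilon(x,h)=\lim_{s\to0}2s^{-2}B_{f_\varepsilon}(x+sh\|x)$$

is convex and nonnegative. Its value at $(x,h)$ is at most the mean of $Q_\varepsilon(\cdot,h)$ over a small ball centred at $x$. By the divergence theorem this mean is bounded independently of $\varepsilon$, since $f$ is locally Lipschitz. A subsequence of $Q_\varepsilon$ therefore converges locally uniformly [8, Theorem 10.9]. So $f$ is $C^2$ and $Q$ is convex.

Suppose $Q(x,h)=0$. Every point $y$ of the domain can be written as $sx+(1-s)z$ with $0<s<1$ and $z$ in the domain. Then $Q(y,sh)\le sQ(x,h)+(1-s)Q(z,0)=0$. Strict convexity of $f$ forces $h=0$.

Finally, $\xi\cdot M(x)\xi=\max_h\,[2\xi\cdot h-Q(x,h)]$ is a partial maximum of a jointly concave function, so it is concave. □

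With $x_\tau=(1-\tau)v+\tau w$, Taylor's formula reads

$$B_f(w\|v)=\int_0^1(1-\tau)\,Q(x_\tau,w-v)\,d\tau.\tag{2}$$

In particular, a function $\varphi$ of one variable is a generator whenever $m=1/\varphi''$ is positive and concave, because $h^2/m(x)$ is then jointly convex.

**Lemma 3.2.** Let $f$ be a generator. Suppose that $B_f(w+sa\|v+sb)$, or the same expression with the arguments swapped, is affine in $s$ near zero. Put $u_\tau=(1-\tau)b+\tau a$ for $0\le\tau\le1$. Then:

1. $A(x_\tau)(w-v)$ is unchanged when $(w,v)$ is replaced by $(w+sa,v+sb)$ with $s$ small.
2. $A(x_\tau)u_\tau=A(v)b$. In particular, $A(w)a=A(v)b$.
3. If the domain is an interval, $b\ne0$ and $w\ne v$, then $1/f''$ is affine on an open interval containing $w$ and $v$.

*Proof.* The integrand in (2) is convex in $s$ and continuous in $\tau$. Hence $Q(x_\tau,w-v)$ is affine in $s$ for every $\tau$. Swapping the arguments only replaces the weight $1-\tau$ by $\tau$. A convex function has the same subdifferential at all points of an open segment on which it is affine. The $h$-component of every subgradient of $Q$ is $2A(x)h$, which gives Part 1.

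Integration in $\tau$ shows that $\nabla f(x_\tau)-\nabla f(v)$ is also independent of $s$. Differentiating in $s$ gives Part 2.

In one variable, Part 2 says that $1/f''(x_\tau)=u_\tau/(bf''(v))$. So $a\neq0$, and $1/f''$ is affine between $v$ and $w$. Applying this at small positive and negative $s$ gives Part 3. □

To treat the two operators together, put

$$N(w,v)=\begin{cases}\nabla f(v)-\nabla f(w)&\text{if }\Gamma=\Theta,\\ A(w)(v-w)&\text{if }\Gamma=\Delta.\end{cases}$$

This is minus the gradient in $w$ of the relevant divergence in (1), and it vanishes only if $w=v$. By convexity, a feasible tuple is a solution exactly when each $w^{(i)}$ maximises the form $N(w^{(i)},v)$ over $W_i$ and

$$v=\sum_i\lambda_iw^{(i)}\quad(\Gamma=\Theta),\qquad\nabla f(v)=\sum_i\lambda_i\nabla f(w^{(i)})\quad(\Gamma=\Delta).\tag{3}$$

**Lemma 3.3.** For a generator and a profile, the set $S$ of solutions is convex. Each $N(w^{(i)},v)$ is constant on $S$, and any one of the components $w^{(1)},\dots,w^{(n)},v$ determines a solution.

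*Proof.* The set $S$ is the set of minimisers of a convex function. Along a segment in $S$ with direction $(a^{(1)},\dots,a^{(n)},b)$, every summand in (1) is affine. Lemma 3.2 shows that $N(w^{(i)},v)$ is constant and that $A(w^{(i)})a^{(i)}=A(v)b$. Hence either all components of the direction vanish or none does. □

We next introduce sets for which a non-unique solution prescribes $N$ exactly. Let $y\in\mathbb D^J$ and $a=e_1-e_2$, and let $\nu$ be a nonzero form with $\nu\cdot a=0$. In the orthogonal complement of $a$ in $V$, choose a closed ball $Z$ that contains $0$ and lies in $\{\nu\le0\}$. For small $\varepsilon>0$, the set

$$\big\{y+\varepsilon\big(\sigma a+(1-\sigma^2)z\big):|\sigma|\le1,\ z\in Z\big\}$$

is a *spindle* with centre $y$ and normal $\nu$. Its *axis* is the segment given by $z=0$. A spindle is compact. It is convex because $1-\sigma^2$ is concave and $0\in Z$.

**Lemma 3.4.** Let a profile consist of two disjoint spindles with normals $\nu^{(1)},\nu^{(2)}$. If a generator has more than one solution for this profile, then in every solution $w^{(i)}$ lies on the axis of $W_i$ and $N(w^{(i)},v)$ is a positive multiple of $\nu^{(i)}$.

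*Proof.* The midpoint of two distinct points of a spindle is interior unless both lie on the axis. For equal values of $\sigma$ this follows from strict convexity of $Z$. For different values it follows from strict concavity of $1-\sigma^2$, since $sZ\setminus\{0\}$ lies in the relative interior of $s'Z$ when $0\le s<s'$. At an inner point of the axis, an outer normal annihilates $a$ and is nonpositive on $Z$. It is therefore a nonnegative multiple of the normal of the spindle.

Since $w^{(1)}\ne w^{(2)}$, condition (3) gives $v\ne w^{(i)}$. So $N(w^{(i)},v)\ne0$ and $w^{(i)}$ is a boundary point. By Lemma 3.3 the possible $w^{(i)}$ form a convex set with more than one point, which must then lie in the axis. The constancy of $N$ finishes the proof. □

In the next two lemmas $J\ge4$, $U$ is an open ball whose closure lies in $\mathbb D^J$, and $f_1,f_2,\dots$ are generators such that

$$\Gamma^{B_{f_k}}\to\Gamma^{\rm KL}\quad\text{in the Hausdorff metric, for every profile with two sets.}\tag{4}$$

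We omit the index $k$ from $A$, $M$ and $N$.

**Lemma 3.5.** Let $K$ be a nonempty proper subset of $\{1,\dots,J\}$ and let $\ell=\sum_{j\in K}e_j$. For all large $k$:

1. On each slice $\{x\in U:\ell\cdot x=s\}$, the map $M(x)\ell$ is affine and $\ell\cdot M(x)\ell$ is constant.
2. If $w,v\in U$ and $N(w,v)$ is a multiple of $\ell$, then $v-w$ is a multiple of both $M(w)\ell$ and $M(v)\ell$.

*Proof.* Choose the data of Example 2.1 so that $\bigcup_{\alpha<s<1-\alpha}C_s$ contains a neighbourhood of $\overline U$. Let $S_k$ be the solution set for $f_k$, and put $T=\{h\in V:\ell\cdot h=0\}$.

For large $k$, (4) gives $\dim S_k\ge J-2$. Since $S_k$ projects injectively into each $W_i$, equality holds. At a relative interior solution, each $w^{(i)}$ is thus in the relative interior of $W_i$, and $N(w^{(i)},v)$ annihilates $T$. We argue at such solutions; the conclusions extend to the others by continuity. Directions of $S_k$ are written $(a^{(1)},a^{(2)},b)$.

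*The point $v$ lies between $w^{(1)}$ and $w^{(2)}$.* For $\Theta$ this is (3). For $\Delta$, Lemma 3.2 gives

$$A(v)b\cdot(v-w^{(i)})=N(w^{(i)},v)\cdot a^{(i)}=0.$$

The vectors $b$ fill a hyperplane of $V$, so the three points are collinear. Their order follows from (3) and strict convexity of $f_k$ on their line. We call the segments $[w^{(1)},w^{(2)}]$ *rulings*.

*The value $\ell\cdot v$ is constant on $S_k$.* Let $p,q$ be vertices of $P,P'$. By (4) we can choose solutions with $v\to(p+q)/2$ as $k\to\infty$. Every cluster point of $(w^{(1)},w^{(2)})$ has midpoint $(p+q)/2$. Since $p$ and $q$ are extreme points,

$$w^{(1)}\to\alpha p+(1-\alpha)q,\qquad w^{(2)}\to(1-\alpha)p+\alpha q.\tag{5}$$

In particular, $w^{(2)}-w^{(1)}$ is nonconstant on $S_k$ for large $k$. Now

$$(1-2\alpha)(v-w^{(1)})=(\ell\cdot v-\alpha)\,(w^{(2)}-w^{(1)}).$$

The left side is affine on $S_k$, whereas a product of two nonconstant affine functions is not. Hence $\ell\cdot v$ is constant, and $b$ ranges over $T$.

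*The direction of a ruling at $x$ is $M(x)\ell$.* Fix $i$, write $w=w^{(i)}$ and $a=a^{(i)}$, and put $\xi_\tau=A(x_\tau)(w-v)$. We have $A(w)a=A(v)b$ with $a,b\in T$. Diagonalising the two positive definite forms on $T$ simultaneously gives a basis of vectors $b$ for which $a=\rho b$ with $\rho>0$. For these, Part 2 of Lemma 3.2, paired with $w-v$, gives

$$(1-\tau+\tau\rho)\,\xi_\tau\cdot b=\xi_0\cdot b.$$

So the sign of $\xi_\tau\cdot b$ does not depend on $\tau$. But $-N(w,v)$ equals $\int_0^1\xi_\tau\,d\tau$ or $\xi_1$, and it annihilates $b$. Therefore every $\xi_\tau$ annihilates $T$ and is a multiple of $\ell$. By Part 1 of Lemma 3.2, $\xi_\tau$ is the same for all solutions. Consequently, at a point $x$ of a ruling,

$$M(x)\ell=\mu(\ell\cdot x)\,(w^{(2)}-w^{(1)}),\tag{6}$$

where the nonvanishing scalar function $\mu$ does not depend on the ruling.

*The rulings cover $U$.* The point of a ruling with $\ell\cdot x=s$ is an affine function on $S_k$, and it is injective by Part 2 of Lemma 3.2. Its image is convex and, by (5), contains points that approach all vertices of $C_s$, uniformly in $s$. For large $k$ these images therefore contain all the slices of $U$. Part 1 now follows from (6).

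For Part 2 it is enough to show that $w$ and $v$ lie on one ruling. For $\Delta$, the hypothesis says that $v-w$ is a multiple of $M(w)\ell$, so this follows from (6). For $\Theta$, let $w'$ be the point of the ruling through $v$ with $\ell\cdot w'=\ell\cdot w$. By (6), $\nabla f_k(w')-\nabla f_k(v)$ is a multiple of $\ell$. Hence $(\nabla f_k(w)-\nabla f_k(w'))\cdot(w-w')=0$, and $w=w'$. □

We can now show that convergence of the operators forces exact equality of the divergences on $U$, up to a factor.

**Lemma 3.6.** For all large $k$, the Hessian of $f_k$ on $U$ is a positive constant multiple of $A_H$.

*Proof.* Apply Lemma 3.5 to all $K$ with one or two elements. For $i\ne j$, the identity

$$2M_{ij}=(e_i+e_j)\cdot M(e_i+e_j)-M_{ii}-M_{jj}$$

shows that $M_{ij}$ depends only on $x_i$ and $x_j$. It is affine in each of them when the other is fixed. So, locally and hence throughout $U$,

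$$M_{ij}=\gamma_{ij}+\beta_{ij}x_i+\beta_{ji}x_j+c_{ij}x_ix_j,\qquad c_{ij}=c_{ji}.$$

The sum $\sum_{i\ne j}M_{ij}=-M_{jj}$ depends only on $x_j$. Hence $\beta_{ij}+c_{ij}x_j$ does not depend on $i\ne j$, and we obtain

$$M_{ij}=\gamma_{ij}+\beta_jx_i+\beta_ix_j+c\,x_ix_j\qquad(i\ne j).\tag{7}$$

We remove the lower-order terms using spindles. Take distinct $y,y'\in U$ with $y_j=\rho y'_j$ for all $j\ne4$, and put $a=e_1-e_2$. For $w=y+s\rho a$ and $w'=y'+sa$, define $v$ by (3) with $f=H$ and equal weights. For small $s$ we have $v\in U$, and the forms $N(w,v)$ and $N(w',v)$, computed for $H$, are nonzero multiples of $e_4$ independent of $s$. Place disjoint spindles in $U$ with centres $y,y'$ and these normals. The triples $(w,w',v)$ are then solutions for $H$ for all small $s$.

By (4), for large $k$ this profile has more than one solution for $f_k$, including one with $v\in U$. By Lemma 3.4 and Part 2 of Lemma 3.5, its points $w^{(1)},w^{(2)}$ lie on the axes, and both vectors $M(w^{(i)})e_4$ are parallel to $w^{(1)}-w^{(2)}$.

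Put $\kappa=y_3/(y_1+y_2)$. The linear function $x_3-\kappa(x_1+x_2)$ vanishes on both axes, so it annihilates both vectors $M(w^{(i)})e_4$. By (7),

$$\gamma_{34}+\beta_3z=\kappa\big(\gamma_{14}+\gamma_{24}+(\beta_1+\beta_2)z\big)$$

for $z=y_4$ and $z=y_4'$, and hence for all $z$. A second pair $y,y'$ with a different $\kappa$ gives $\gamma_{34}=\beta_3=0$.

Permuting the coordinates requires only finitely many further profiles, and shows that all $\gamma_{ij}$ and $\beta_i$ vanish for large $k$. Since the rows of $M$ sum to zero, $M=-cM_H$. Positive definiteness gives $c<0$. □

The last lemma shows that a generator which agrees with $H$ on a ball has little freedom between that ball and a vertex.

**Lemma 3.7.** Let $f$ be a generator with $A=A_H$ on an open ball $U\subseteq\mathbb D^J$, and let

$$U_j=\{(1-s)p+se_j:\ p\in U,\ 0\le s<1\}.$$

There is a $C^1$ function $\omega$ of one variable, with $\omega(x_j)=0$ for $x\in U$, such that

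$$\nabla f(x)=\nabla H(x)+\omega(x_j)e_j+\text{const}\qquad(x\in U_j).$$

*Proof.* Fix $p\in U$. The function $\phi(x)=\xi\cdot M(x)\xi$ is concave and nonnegative. Near $p$ it equals $\xi\cdot M_H(x)\xi$, which is the variance of $\xi$ under $x$. Its tangent at $p$ is therefore the affine function $\xi\cdot M_H(x)\xi+(\xi\cdot(x-p))^2$. Hence

$$R(x)=M_H(x)+(x-p)(x-p)^T-M(x)$$

is positive semidefinite for every $x\in\mathbb D^J$.

Let $x=(1-s)p+se_j$, and let $\xi\cdot(e_j-p)=0$. Concavity and nonnegativity of $\phi$ on $[p,e_j)$ give

$$\phi(x)\ge(1-s)\phi(p)=\xi\cdot M_H(x)\xi .$$

So $\xi\cdot R(x)\xi=0$. It follows that $R(x)\xi=0$, that is, $M(x)\xi=M_H(x)\xi$. As $\xi$ varies, the vectors $M_H(x)\xi$ fill $\{h\in V:h_j=0\}$. The symmetric form $A(x)-A_H(x)$ annihilates this subspace, so it is a multiple of $e_je_j^T$. Since $U_j$ is open and convex, integration gives the claim. □

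## 4. PROOF OF THEOREM 1.1

Let $f_t$ be the generators of the spectrum, with Hessians $A_t$. Let $X$ be the set of those $t$ for which the operator is $\Gamma^{\rm KL}$. This set is nonempty and closed. Lemma 3.6, applied to a constant sequence and to every ball, shows that $B_{f_t}$ is a positive multiple of KL for $t\in X$. It remains to prove that $X$ is open in the index interval.

Let $t_0\in X$. By Lemma 3.6 there are a ball and a relatively open interval $I\ni t_0$ such that $A_t$ is a constant multiple of $A_H$ on the ball for every $t\in I$. We rescale the generators so that this multiple is one. Then $A_{t_0}=A_H$ everywhere. Let $\Omega$ be the interior of

$$\{x\in\mathbb D^J:\ A_t(x)=A_H(x)\text{ for all }t\in I\}.$$

We claim that

$$U\subseteq\Omega\ \Longrightarrow\ U_j\subseteq\Omega\qquad\text{for every open ball }U\text{ and every }j.\tag{8}$$

This is sufficient. Fix $x\in\Omega$. Every $y\in\mathbb D^J$ can be written as $\varepsilon x+\sum_j\mu_je_j$ with $\varepsilon>0$ and $\mu_j\ge0$. So $y$ is reached from $x$ by moving towards $e_1,\dots,e_J$ in turn. By (8), $\Omega=\mathbb D^J$, and hence $I\subseteq X$.

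To prove (8) we may take $j=4$. Let $\omega_t$ be the functions given by Lemma 3.7, so that $\omega_{t_0}=0$. Fix $y\in U_4$. Since $I$ is connected, it is enough to show that $t\mapsto\omega_t(y_4)$ is locally constant on $I$.

Write $y=(1-s)p+se_4$ with $p\in U$, and choose $y'=p+\eta(e_3-e_4)\in U$ with $\eta\ne0$. The ratios $\rho_l=y_l/y'_l$ satisfy $\rho_1=\rho_2\ne\rho_3$. Put $a=e_1-e_2$ and consider the pairs

$$w=y+\sigma\rho_1a,\qquad w'=y'+\sigma a.\tag{9}$$

They all satisfy $w_l/w'_l=\rho_l$ for every $l$. With weights $\lambda$ and $1-\lambda$, and for $w\in U_4$ and $w',v\in U$, condition (3) for $f_t$ reads

$$\frac{v_l}{w'_l}=\lambda\rho_l+1-\lambda\quad(\Gamma=\Theta),\qquad\frac{v_l}{w'_l}=\zeta\,\rho_l^{\lambda}\,e^{\lambda\omega_t(y_4)\delta_{l4}}\quad(\Gamma=\Delta).\tag{10}$$

Here $\delta_{l4}$ is the Kronecker delta. The normalising factor $\zeta$ does not depend on $\sigma$, because $\rho_1=\rho_2$.

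Fix $t_1\in I$. Choose $\lambda>0$ so small that, for $t=t_1$ and small $\sigma$, the point $v$ defined by (10) lies in $U$. The ratios $v_l/w_l$ and $v_l/w'_l$ do not depend on $\sigma$, and each takes the same value for $l=1$ and $l=2$. The fourth coordinates do not depend on $\sigma$ either. By Lemma 3.7, the nonzero forms $\nu=N(w,v)$ and $\nu'=N(w',v)$, computed for $f_{t_1}$, are therefore independent of $\sigma$ and annihilate $a$.

Take disjoint spindles, one in $U_4$ with centre $y$ and normal $\nu$, the other in $U$ with centre $y'$ and normal $\nu'$. Give them the weights $\lambda$ and $1-\lambda$. For small $\sigma$ the triples $(w,w',v)$ are solutions for $f_{t_1}$. The merged set at $t_1$ thus contains a nondegenerate segment in $U$.

By continuity, for every $t$ near $t_1$ this profile has more than one solution, including a solution $(w,w',v)$ with $v\in U$. By Lemma 3.4, $w$ and $w'$ lie on the axes, and $N(w,v)$ and $N(w',v)$ are positive multiples of $\nu$ and $\nu'$. Since both forms annihilate $a$,

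$$w_1/w_2=v_1/v_2=w'_1/w'_2 .$$

So $(w,w')$ again has the form (9), and (10) holds.

For a form $\xi$ with $\xi_3\ne\xi_1$, the quotient $(\xi_4-\xi_1)/(\xi_3-\xi_1)$ is unchanged by scaling $\xi$ or adding a constant vector. For $\Theta$, apply it to $N(w,v)$. With $d_l=\log(\lambda+(1-\lambda)/\rho_l)$, it equals

$$\frac{d_4-\omega_t(y_4)-d_1}{d_3-d_1}.$$

For $\Delta$, apply it to $N(w',v)=(v_l/w'_l-1)_l$. It equals

$$\frac{\rho_4^\lambda\, e^{\lambda\omega_t(y_4)}-\rho_1^\lambda}{\rho_3^\lambda-\rho_1^\lambda}.$$

Both denominators are nonzero, since $\rho_3\ne\rho_1$. In each case the quotient has the same value at $t$ as at $t_1$, and it determines $\omega_t(y_4)$. Hence $\omega_t(y_4)=\omega_{t_1}(y_4)$. This proves (8) and the theorem. □

## 5. PROOF OF THEOREM 1.2

Each family of convex divergences below is jointly continuous in the index and the arguments, and has nonempty compact solution sets $S_t$. For $\Theta$ and a Bregman divergence the latter follows from (3). We check it in the other cases as they arise.

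For such a family, $S_t$ lies within any given small distance $\varepsilon$ of $S_{t_0}$ when $t$ is near $t_0$. Indeed, on the compact set of feasible points at distance exactly $\varepsilon$, the objective then exceeds its value at a fixed point of $S_{t_0}$, and convexity excludes minimisers further away. This gives continuity at $t_0$ if $S_{t_0}$ is a single point. If $\bigcap_iW_i\neq\emptyset$, the merged set equals this intersection for every $t$.

It therefore suffices to consider profiles with $\bigcap_iW_i=\emptyset$ for which $S_{t_0}$ is not a point, and to show that each relative interior point $z=(w^{(1)},\dots,w^{(n)},v)$ of $S_{t_0}$ is a limit of points of $S_t$ as $t\to t_0$. We write $(a^{(1)},\dots,a^{(n)},b)$ for a nonzero direction of $S_{t_0}$. Whenever the objective is split into convex summands, each of them is affine in this direction near $z$.

**Part 1.** For $0\le t\le2$ let $f_t(x)=\sum_{j=1}^3\varphi_t(x_j)$, where $m_t=1/\varphi_t''$ is given by

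$$m_t(s)=\begin{cases}1-(t-s)_+^2,&0\le t\le1,\\ 2s-(s-t+1)_+^2,&1\le t\le2,\end{cases}$$

and $u_+=\max(u,0)$. Each $m_t$ is positive, concave and nondecreasing on $(0,1)$. So $f_t$ is a generator, with $B_{f_0}={\rm E}/2$ and $B_{f_2}={\rm KL}/2$.

For $\Delta$, note that $\varphi'_t$ is increasing and concave. The numbers $u_j$ defined by $\varphi_t'(u_j)=\sum_i\lambda_i\varphi_t'(w^{(i)}_j)$ therefore satisfy $\min_iw^{(i)}_j\le u_j\le\sum_i\lambda_iw^{(i)}_j$. Increasing all $\varphi_t'(u_j)$ by a common amount until $\sum_ju_j=1$ solves (3). Thus $v$ is confined to a compact set, and $S_t$ is nonempty and compact.

Let $O$ be the open set on which $m_{t_0}$ is locally affine. It is $(t_0,1)$ if $t_0\le1$, and $(0,t_0-1)$ if $t_0\ge1$. On a compact subset of $O$ we have $m_t=m_{t_0}$ for $t$ near $t_0$. Applying Lemma 3.2 to each coordinate gives

$$b_j\ne0\ \Longrightarrow\ w^{(i)}_j=v_j\ \text{ or }\ w^{(i)}_j,v_j\in O.\tag{11}$$

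Suppose first that no $b_j$ vanishes. By (11), all the numbers $\varphi'_t(v_j)-\varphi_t'(w^{(i)}_j)$ and $(v_j-w^{(i)}_j)/m_t(w^{(i)}_j)$ are independent of $t$ near $t_0$. The optimality conditions are unchanged, so $z\in S_t$.

Otherwise we may suppose that $b_3=0$. By Lemmas 3.2 and 3.3, $b$ and all $a^{(i)}$ are nonzero multiples of $e_1-e_2$. Each form $N=N(w^{(i)},v)$ annihilates $a^{(i)}$. For some $i$ it is nonzero, and then the possible $w^{(i)}$ lie in a line. So $S_{t_0}$ is a segment.

For any $i$ with $w^{(i)}\ne v$, write $N_j$ as $\varphi_{t_0}'(v_j)-\varphi_{t_0}'(w_j^{(i)})$ or $(v_j-w_j^{(i)})/m_{t_0}(w_j^{(i)})$, according to the operator. Then $N_1=N_2$, and this value is nonzero, since otherwise $w^{(i)}=v$. By (11), the first two coordinates of $w^{(i)}$ and $v$ lie in $O$. The equality $N_1=N_2$ now says that $w^{(i)}$ lies on the line through $v$ on which $x_1-x_2$ is constant if $t_0<1$, or $x_1/x_2$ is constant if $t_0>1$.

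Choose a compact segment $L\subset\mathbb D^3$ of this line on which $x_1,x_2\in O$, with $v$ and all $w^{(i)}$ in its relative interior. The coordinate $x_3$ is nonconstant on $L$. Let $z_t$ minimise the objective for $f_t$ with all components restricted to $L$. At $t_0$ the only such minimiser is $z$, so $z_t\to z$. We show that $z_t\in S_t$ for $t$ near $t_0$.

For $x,y\in L$, both $\nabla f_t(x)-\nabla f_t(y)$ and $A_t(x)(x-y)$ are multiples of $e_3$. So all partial gradients of the objective at $z_t$ are multiples of $e_3$. The gradient in $v$ annihilates the direction of $L$, and hence vanishes. If $N(w_t^{(i)},v_t)\ne0$, then $w_t^{(i)}$ is the end of $W_i\cap L$ that maximises this form. Being close to $w^{(i)}$, this end must equal $w^{(i)}$. The set $W_i$ contains a segment centred at $w^{(i)}$ on which $x_3$ is constant. So if the form took a larger value somewhere in $W_i$, by convexity it would also do so in $W_i\cap L$. All the optimality conditions therefore hold at $z_t$.

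**Part 2.** Let $o$ be the uniform probability function. Let $\pi$ be the rotation-invariant measure on the unit sphere of $V$, normalised by $\int(\theta\cdot h)^2\,d\pi(\theta)=2|h|^2$. For $0\le t\le1$ define

$$g_t(x)=\int\psi_t\big(\theta\cdot(x-o)\big)\,d\pi(\theta),\qquad\frac1{\psi_t''(s)}=1-(s-t)_+^2\quad(|s|<1).$$

This is well defined because $|x-o|^2<1-1/J$. Each $\psi_t$ is a generator, and hence so is $g_t$. Put $G_t=B_{g_t}$. The Hessian of $g_t$ equals that of $|x|^2$ where $|x-o|<t$. In particular, $G_1={\rm E}$.

Suppose that $G_t(w+sa\|v+sb)$ is affine in $s$ near zero, where $w\ne v$ and $a,b\ne0$. We claim that

$$|w-o|<t\quad\text{and}\quad|v-o|<t.\tag{12}$$

The divergence $G_t$ is an integral over $\theta$ of convex functions that depend continuously on $\theta$, so each of them is affine on the segment. For the dense set of $\theta$ with $\theta\cdot b\ne0$ and $\theta\cdot(w-v)\ne0$, Part 3 of Lemma 3.2 gives $\theta\cdot(w-o)<t$ and $\theta\cdot(v-o)<t$. Hence $w$ and $v$ lie in the closed ball of radius $t$ about $o$. The same holds for $w+sa$ and $v+sb$ with $s$ small, so strict convexity of the ball gives (12).

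For $t=0$, (12) is impossible. Consequently, if a divergence is a positive multiple of $G_0$ plus a jointly convex function, then a profile with $\bigcap_iW_i=\emptyset$ has at most one solution.

Next let $1<r\le2$, and put $c=r(r-1)^2/(2(3-r))$. Then $D_r-c{\rm E}$ is jointly convex. For $r=2$ it is zero. For $r<2$ it is generated coordinatewise by a function with second derivative $r(r-1)\chi$, where $\chi(s)=s^{r-2}-\frac{r-1}{3-r}>0$. The function $1/\chi$ is concave on $(0,1)$ because

$$\chi\chi''-2(\chi')^2=(2-r)(r-1)s^{2r-6}(1-s^{2-r})\ge0 .$$

Consider the convex Bregman divergences

$$(D_r-c{\rm E})+cG_t,\qquad0\le t\le1 .$$

By (12), at the point $z$ each $w^{(i)}$ either equals $v$, or lies together with $v$ in the open ball of radius $t_0$ about $o$. In both cases $N(w^{(i)},v)$ is independent of $t$ near $t_0$. So $z\in S_t$, and this family gives a spectrum. At $t=1$ its divergence is $D_r$.

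From $t=0$ we continue with $s(D_r-c{\rm E})+cG_0$, where $s$ decreases from one to zero. This is a Bregman spectrum by the uniqueness noted above. Thus every $\Theta^{D_r}$ with $1<r\le2$, including $\Theta^{\rm E}$, is joined to $\Theta^{G_0}$. Concatenating two of these spectra proves Part 2.

**Part 3.** The function $G_0$ is bounded. Consider the convex divergences

$${\rm KL}+(G_0-t)_+^2,\qquad0\le t\le\sup G_0 .$$

The last of them is KL. The objective tends to infinity as $v$ approaches the boundary of the simplex, so the solution sets are nonempty and compact. Lemma 3.2, applied to the KL terms, shows that $b$ and all $a^{(i)}$ are nonzero.

If $w^{(i)}\ne v$ at $z$, then (12) shows that $G_0(w^{(i)}\|v)$ is strictly convex near $z$ along the chosen direction. If its value at $z$ were at least $t_0$, it would exceed $t_0$ on a nearby subsegment. There $(G_0-t_0)_+^2$ would not be affine. Hence $G_0(w^{(i)}\|v)<t_0$. If $w^{(i)}=v$, then $G_0(w^{(i)}\|v)=0$.

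In both cases the added term and its gradient vanish at $z$ for all $t$ near $t_0$. So $z\in S_t$, and we have a spectrum. The same argument shows that at $t=0$ every profile with $\bigcap_iW_i=\emptyset$ has a unique solution.

We continue with $s({\rm KL}+G_0^2)+(1-s)G_0$, where $s$ decreases from one to zero. The solution sets remain nonempty and compact, and such profiles still have unique solutions. This joins $\Theta^{\rm KL}$ to $\Theta^{G_0}$, which Part 2 joins to $\Theta^{\rm E}$. □
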